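\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Large subsamples of generalized R\'enyi statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kevei and Viharos showed that a fixed number of randomly chosen
generalized R\'enyi statistics converge weakly to iid exponentials.
We let this number grow with the sample size $n$, and measure the error
in total variation. For nonnegative summands with finite mean and an
absolutely continuous component, we give explicit necessary and
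sufficient conditions for the error to tend to $0$, and to tend to $1$.
The critical subsample size is $\sqrt n$ if the variance is finite, and
$n^{1-1/\alpha}\log n$ for Pareto tails of index $\alpha\in(1,2)$.
We also compute the limiting distance at these two critical sizes.
Without any smoothness, we determine when the subsample can be uniformly
approximated by iid exponentials.
\end{abstract}

\section{Introduction and main results}

Let $Z,Z_1,Z_2,\ldots$ be iid with law $F$, and suppose that
$\gamma=E(Z)\in(0,\infty)$. Kevei and Viharos \cite{KV} introduced the
\emph{generalized R\'enyi statistics}
\[
X_{j,n}=\sum_{l=1}^j\frac{Z_l}{n+1-l},\quad j=1,\ldots,n .
\]
For exponential $Z$ these are distributed as an ordered exponential
sample, by a theorem of R\'enyi \cite{Renyi53}. Throughout,
$(\delta_1,\ldots,\delta_n)$ is a uniform random permutation independent
of the $Z$'s, and $Y_1,Y_2,\ldots$ are iid exponentials with mean
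$\gamma$. The main result of \cite{KV}, Theorem 1 there, says that for
every \emph{fixed} $k$
\begin{equation}\label{eq:KV}
(X_{\delta_1,n},\ldots,X_{\delta_k,n})
\stackrel{\mathcal D}{\longrightarrow}(Y_1,\ldots,Y_k),
\quad\text{as } n\to\infty .
\end{equation}
We ask how large $k=k_n\in\{1,\ldots,n\}$ can be before some test
distinguishes the two vectors. That is, we study the total variation
distance
\[
d_{n,k}=\sup_{A}\big|P((X_{\delta_1,n},\ldots,X_{\delta_k,n})\in A)
-P((Y_1,\ldots,Y_k)\in A)\big| ,
\]
where $A$ runs over the Borel sets of $\R^k$. It is nondecreasing in $k$.
Some smoothness is needed, since $d_{n,k}=1$ for discrete $Z$. We call
$Z$ \emph{nonsingular} if $F$ has a nonzero absolutely continuous
component.

For $x\ge0$, $p\in(0,1]$ and $j=1,2,\ldots$ put
\[
R(x)=E(|Z|/\gamma-x)^+,\qquad \pi_j(p)=p^{-1}P(j\le pZ/\gamma<j+1),
\]
and define $h(p)=\zeta(p)+\tau(p)$, where
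\[
\zeta(p)=\int_0^1R(x/p)^2\,dx,\qquad
\tau(p)=\sum_{j=1}^\infty\min\{\pi_j(p),\,e^j\pi_j(p)^2\}.
\]
Our main result needs neither a moment beyond the first, nor any
regularity of the tail.

\begin{theorem}\label{thm:criterion}
Assume that $Z$ is nonnegative, nonsingular and not exponential. Then for
any sequence $k=k_n$, as $n\to\infty$,
\begin{align*}
d_{n,k}\to0&\quad\text{if and only if}\quad k\,h(k/n)\to0,\\
d_{n,k}\to1&\quad\text{if and only if}\quad k\,h(k/n)\to\infty .
\end{align*}
If moreover $E(Z^2)<\infty$, these two conditions are equivalent to
$k^2/n\to0$ and $k^2/n\to\infty$, respectively.
\end{theorem}

In the two principal cases we identify the limit at the critical size.
In the first one $Z$ may take negative values.

\begin{theorem}\label{thm:profile}
{\rm(i)} Assume that $Z$ has a density and finite variance. Let $u$ be
the density of the renewal measure
$\sum_{j\ge1}P((Z_1+\cdots+Z_j)/\gamma\in\cdot)$, and put
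$\rho(x)=u(x)+u(-x)$ and $v=(\var(Z)/\gamma^2-1)/2$. If
$k^2/n\to\lambda\in(0,\infty)$, then
\[
d_{n,k}\to E\Big(1-e^{-\lambda v}\prod_{x\in\Xi}\rho(x)\Big)^+,
\]
where $\Xi$ is a Poisson process on $(0,\infty)$ with intensity $\lambda$.

{\rm(ii)} Assume that $Z$ is nonnegative and nonsingular, and that
$P(Z>x)$ is regularly varying with index $-\alpha$, $1<\alpha<2$. If
$k\to\infty$ and
\[
nP\Big(Z>\frac{\gamma n\log k}{k}\Big)\to\lambda\in(0,\infty),
\]
then $d_{n,k}\to1-e^{-\lambda}$.
\end{theorem}

The limit in (i) is the total variation distance between the Poisson
processes on $(0,\infty)$ with intensities $\lambda\rho(x)$ and $\lambda$.
The proof shows that in (i) the model is detected through the smallest
normalized spacings of the subsample, and in (ii) through the largest.

We also have a bound for finite $n$. Put
\[
\eta(p)=\int_0^1R(x/p)\,dx,\qquad
\bar\eta(p)=\int_0^1\eta(\min\{1,p/x\})\,dx .
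\]
Both functions tend to $0$ as $p\downarrow0$.

\begin{theorem}\label{thm:rate}
Assume that $Z$ is nonsingular, not necessarily nonnegative. There is a
constant $C$, depending only on $F$, such that
\[
d_{n,k}\le C\big(k\,\eta(k/n)+\bar\eta(k/n)\big),\quad 1\le k\le n .
\]
In particular, \eqref{eq:KV} holds in total variation. If
$E(Z^2)<\infty$, then $d_{n,k}\le Ck(k+\log n)/n$.
\end{theorem}

Our last theorem extends \eqref{eq:KV} under exactly the assumptions of
\cite{KV}.

\begin{theorem}\label{thm:coupling}
Let $Z$ be any random variable with mean $\gamma\in(0,\infty)$. If
\begin{equation}\label{eq:weakcond}
\frac kn\to0\quad\text{and}\quad
b_{n,k}:=\sum_{n/k\le l\le n}\frac{E(|Z|\ind(|Z|>\gamma l))}{l}\to0,
\end{equation}
then for each $n$ the two vectors in \eqref{eq:KV} can be coupled so that
\begin{equation}\label{eq:coupling}
\max_{i\le k}|X_{\delta_i,n}-Y_i|\stackrel{\mathbb P}{\longrightarrow}0 .
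\end{equation}
If $Z$ is nonnegative and not exponential, then \eqref{eq:weakcond} is
also necessary.
\end{theorem}

Condition \eqref{eq:weakcond} always holds for fixed $k$, so
Theorem \ref{thm:coupling} contains \eqref{eq:KV}. It holds for every
$k=o(n)$ if $E(|Z|\log^+|Z|)<\infty$.

\smallskip

We know of no earlier sharpening of \eqref{eq:KV}, but the same question
has been studied for other exchangeable vectors. Diaconis and Freedman
\cite{DF} proved that $k$ out of $n$ exchangeable variables are within
$O(k^2/n)$ of a \emph{mixture} of iid laws. This gives no comparison with
a single product law, and by Theorem \ref{thm:profile} (ii) such a
comparison may fail far below $\sqrt n$. Limiting total variation
distances for the Curie--Weiss model were found by Jalowy et
al.~\cite{JKLM}; see Gantert et al.~\cite{GLS} for the threshold at the
critical temperature, and Lunde \cite{Lunde} for subsamples of network
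data.

We compare the spacings of the subsample with geometric sums. The
exponential limit of such sums is another theorem of R\'enyi
\cite{Renyi56}. For rates and expansions in it see Kalashnikov
\cite{Kalashnikov}, Blanchet and Glynn \cite{BG}, and Pek\"oz and R\"ollin
\cite{PR}. The use of Wiener's lemma below is borrowed from the Banach
algebra approach to renewal theory, where the leading correction $R$ to
the renewal measure is well known; see Rogozin \cite{Rogozin} and Sgibnev
\cite{Sgibnev}. Splitting off a smooth component goes back to Stone
\cite{Stone}. The term $\tau$ comes from a Hellinger computation of the
kind used in the detection of sparse mixtures, see Cai and Wu
\cite{CaiWu}. The additional difficulty here is that the spacings are
dependent, and that the weights and the stopping probabilities change
within each of them.

Section \ref{sect:stat} contains statistical consequences and examples,
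and Section \ref{sect:proofs} the proofs.

\section{Statistical consequences}\label{sect:stat}

In this section $Z$ is nonnegative, nonsingular and not exponential.

\subsection{Comparison with the iid Pareto model}

In the heavy-tailed model of \cite{KV} the ordered observations are
$W_{j,n}=w\,e^{X_{j,n}}$, with a scale factor $w>0$. Since $x\mapsto we^x$
is one-to-one, $d_{n,k}$ is also the distance between $k$ randomly chosen
observations and an iid strict Pareto sample with index $1/\gamma$. Thus
$1-d_{n,k}$ is the least possible sum of the two error probabilities in
testing one model against the other.

If $kh(k/n)\to0$, then every weak limit theorem for a Pareto sample of
size $k$ holds for the subsample. For instance, the Hill estimator
$\widehat\gamma$ based on its $l$ upper order statistics, $l<k$,
$l\to\infty$, satisfies
$\sqrt l(\widehat\gamma-\gamma)\stackrel{\mathcal D}{\longrightarrow}
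N(0,\gamma^2)$, even if $\var(Z)=\infty$. For the full sample the
asymptotic variance is $\var(Z)$ when this is finite, by
\cite[Theorem 5]{KV}.

\subsection{Critical subsample sizes}

\begin{example}
If $Z$ has finite variance, the critical size is $\sqrt n$, however many
moments $Z$ shares with the exponential law. For the gamma distribution
with shape parameter $2$, Theorem \ref{thm:profile} (i) holds with
$\rho(x)=1-e^{-4x}$ and $v=-1/4$.
\end{example}

\begin{example}
Let $P(Z>\gamma x)\sim ax^{-\alpha}$, with $a>0$ and $1<\alpha<2$. If
$k\sim t\,n^{1-1/\alpha}\log n$, $t>0$, then
\[
d_{n,k}\to1-\exp\Big\{-a\Big(\frac{\alpha t}{\alpha-1}\Big)^\alpha\Big\}.
\]
\end{example}

\begin{example}
Let $P(Z>x)\sim x^{-2}(\log x)^\beta$, and put $\ell=\log(1/p)$. As $R$ is
square integrable, $\zeta(p)\asymp p$. The terms of $\tau(p)$ with
$j<\ell/2$ contribute at most $p^{3/2+o(1)}$. The sum of the others lies
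between $\sum_{j\ge2\ell}(\pi_j(p)-e^{-j})$ and
$\sum_{j\ge\ell/2}\pi_j(p)$. Hence $\tau(p)\asymp p\ell^{\beta-2}$ as
$p\downarrow0$. The critical size is $\sqrt n(\log n)^{1-\beta/2}$ for
$\beta>2$, and $\sqrt n$ for $\beta\le2$, although the variance is already
infinite for $\beta\ge-1$.
\end{example}

\section{Proofs}\label{sect:proofs}

By scaling we may take $\gamma=1$. The constants $c,C>0$ depend only on
$F$, and may change from line to line. We write $\cL$ for the law of a
random vector.

For a finite signed measure $\sigma$ on $\R$, let $\|\sigma\|$ be its
total variation norm, so that
$\dtv(\sigma,\sigma')=\|\sigma-\sigma'\|/2$. Let $\sigma_{[p]}$ be the
image of $\sigma$ under $x\mapsto px$, and let
$\widehat\sigma(s)=\int e^{-sx}\sigma(dx)$ for imaginary $s$. We identify
an absolutely continuous measure with its density. \emph{Products and
powers of measures are convolutions}, $\Delta_y$ is the unit mass at $y$,
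and $1=\Delta_0$. Let $\cE$ be the standard exponential law, and put
\[
D=1-\cE,\qquad \Gamma=\cE^2 .
\]
Then $\widehat D(s)=s/(1+s)$, $\Gamma(x)=xe^{-x}\ind(x>0)$, and $D\cE$ has
density $\Gamma'$. Let $J$ have density $P(Z>x)$ for $x>0$ and $-P(Z\le x)$
for $x<0$, so that $s\widehat J(s)=1-\widehat F(s)$ and $\widehat J(0)=1$.

By Fubini's theorem
\begin{equation}\label{eq:etazeta}
\begin{split}
\eta(p)&=\int\min\{1,p|y|\}\,|J|(dy),\\
\zeta(p)&=\iint\min\{1,p|y|,p|z|\}\,|J|(dy)\,|J|(dz).
\end{split}
\end{equation}
Hence $\eta$, $\zeta$ and $\bar\eta$ are nondecreasing and concave, and
tend to $0$ at $0$. In particular $\eta(p)/p$ and $\zeta(p)/p$ are
nonincreasing. We use without comment that
\begin{equation}\label{eq:basic}
\begin{gathered}
cp\le\zeta(p),\qquad\eta(p)^2\le\zeta(p)\le C\eta(p),\qquad
E(|Z|\min\{1,p|Z|\})\le2\eta(p),\\
\eta(p)\le\bar\eta(p)\le\eta(p)\log(e/p),
\end{gathered}
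\end{equation}
and that $\eta(p)\le Cp$ if $E(Z^2)<\infty$.

We begin with the law of a scaled geometric sum and its first order
correction,
\[
\nu_p=\sum_{j=1}^\infty p(1-p)^{j-1}F_{[p]}^j,\qquad
g_p=D\cE(1-J_{[p]}),\qquad 0<p\le1 .
\]

\begin{lemma}\label{lemma:geom}
Assume that $Z$ is nonsingular, and let $p,q\in(0,1]$.

{\rm(i)} $\|g_p\|\le4\eta(p)$ and $\|\nu_p-\cE-g_p\|\le C\zeta(p)$. Thus
$\|\nu_p-\cE\|\le C\eta(p)$.

{\rm(ii)} $\|g_q-g_p\|\le C\eta(p)|q/p-1|$.

{\rm(iii)} There is a $p_0\in(0,1)$ such that for every smooth, compactly
supported probability density $\chi$, with a constant depending also on
$\chi$,
\[
\|\chi_{[p]}(\nu_q-\nu_p)\|\le C_\chi\,\eta(p)(q/p-1),\quad
p\le q\le\min\{2p,p_0\}.
\]
\end{lemma}

\noindent\emph{Proof.}\
(i) Wiener's lemma states that if $f\in L^1(\R)$ and $1+\widehat f$ has no
zero on the imaginary axis, then $1+f$ has a convolution inverse in
$1+L^1(\R)$; see \cite{GRS}. The singular part $F_0$ of $F$ has mass less
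than $1$, so $1-F_0$ is invertible, and $1-F+J=(1-F_0)(1+f)$ with
$f\in L^1(\R)$. The transform of $1-F+J$ is $(1+s)\widehat J(s)$. It has no
zero, because $\widehat J(0)=1$ and $|\widehat F(s)|<1$ for $s\ne0$.
Therefore there is a finite signed measure $K$ with
\begin{equation}\label{eq:K}
\widehat K(s)=\frac1{(1+s)\widehat J(s)},\qquad K=1+(F-J)K .
\end{equation}
Put $a_p=\cE(1-J_{[p]})$ and
\[
w_p=a_pK_{[p]}+pD\big((1-J_{[p]})K_{[p]}-1\big).
\]
Direct calculation gives
\begin{equation}\label{eq:what}
\widehat w_p(s)=\frac{1/\widehat J(ps)-1-ps}{1+s},\qquad
1-\widehat\nu_p(s)=\frac{s}{1/\widehat J(ps)+(1-p)s},
\end{equation}
and so $(1-\nu_p)(1+w_p)=D$. Since
$\|\cE(1-\Delta_y)\|\le2\min\{1,|y|\}$, by \eqref{eq:etazeta}
\[
\|a_p\|\le2\eta(p),\qquad\|a_p(1-J_{[p]})\|\le4\zeta(p),\qquad
\|a_p(1-F_{[p]})\|\le Cp .
\]
The last two bounds and \eqref{eq:K} show that
$\|w_p-a_p\|\le C\zeta(p)$, whence $\|w_p\|\le C\eta(p)$. Choose
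$p_0\in(0,1)$ such that $\|w_p\|\le1/2$ for $p\le p_0$. For these $p$
\begin{equation}\label{eq:neumann}
\nu_p=1-D(1+w_p)^{-1},\qquad\|\nu_p-\cE-Dw_p\|\le C\eta(p)^2 .
\end{equation}
As $g_p=Da_p$, part (i) follows for $p\le p_0$. For $p>p_0$ it is enough
to increase $C$.

(ii) We have $g_p=D\cE-p^{-1}\Gamma(1-F_{[p]})$, that is
\begin{equation}\label{eq:g}
g_p(x)=p^{-1}E\big(\Gamma(x-pZ)-\Gamma(x)+pZ\,\Gamma'(x)\big).
\end{equation}
For fixed $z$, the derivative of $(\Gamma(x-pz)-\Gamma(x))/p$ in $p$ is
\[
p^{-2}\big(\Gamma(x)-\Gamma(x-pz)-pz\,\Gamma'(x-pz)\big).
\]
Its $L^1(dx)$ norm is at most $Cp^{-1}|z|\min\{1,p|z|\}$, because
$\Gamma'$ is integrable and of bounded variation. Hence
$\|g_q-g_p\|\le C|\int_p^q\eta(t)t^{-1}dt|$, which proves (ii) for
$q\ge p/2$. For $q<p/2$ use $\|g_q\|+\|g_p\|\le8\eta(p)$.

(iii) By \eqref{eq:neumann},
$\nu_q-\nu_p=D(w_q-w_p)(1+w_p)^{-1}(1+w_q)^{-1}$, and both inverses have
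norm at most $2$. By \eqref{eq:K} and \eqref{eq:what} the transform of
$D(w_q-w_p)$ is
\[
(1+ps)(1+qs)\widehat K(ps)\widehat K(qs)
\big(\widehat g_q(s)-\widehat g_p(s)\big)-(q-p)\widehat D(s)^2 .
\]
Now $(1+ps)(1+qs)\widehat\chi(ps)$ is the transform of a measure of norm
at most $\|\chi\|+3\|\chi'\|+2\|\chi''\|$. Thus (iii) follows from (ii)
and $p\le C\eta(p)$.
\qed\medskip

\begin{lemma}\label{lemma:var}
Assume that $Z$ has a density and finite variance. Then
$V(x)=u(x)-\ind(x>0)$ is integrable, $\int V(x)dx=v$, and in norm
\begin{equation}\label{eq:expansion}
\nu_p=\cE+pV_{[p]}+pv(\Gamma-2\cE)+o(p),\quad\text{as }p\downarrow0 .
\end{equation}
Moreover, $\|\nu_q-\nu_p\|=o(p)$ as $p\downarrow0$ and $q/p\to1$.
\end{lemma}

\noindent\emph{Proof.}\
Let $J_2(x)=J((x,\infty))$ for $x>0$, and $J_2(x)=-J((-\infty,x])$ for
$x<0$. This function is integrable, with integral $E(Z^2)/2$, and
$s\widehat J_2(s)=1-\widehat J(s)$. For the moment define
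$V=(J_2+1-J)K-1$. By \eqref{eq:K} this finite signed measure is absolutely
continuous and has total mass $E(Z^2)/2-1=v$. By \eqref{eq:what},
$w_p=pDV_{[p]}$, so \eqref{eq:neumann} gives
$\nu_p=\cE+p(1+\Gamma-2\cE)V_{[p]}+O(p^2)$. Translation is continuous in
$L^1$, thus $(\Gamma-2\cE)V_{[p]}\to v(\Gamma-2\cE)$, and
\eqref{eq:expansion} follows.

To identify $V$, evaluate \eqref{eq:expansion} on the set $pA$, where $A$
is a bounded Borel set, divide by $p$, and let $p\downarrow0$. We obtain
$\sum_{j\ge1}F^j(A)=\int_A\ind(x>0)dx+V(A)$. The last statement follows
from \eqref{eq:expansion} and the continuity of dilation in $L^1$.
\qed\medskip

Next we describe the subsample. Let $L_1<\cdots<L_k$ be the ordered values
of $\delta_1,\ldots,\delta_k$, let $L_0=0$, $X_{0,n}=0$, and for
$i=1,\ldots,k$ put
\[
\begin{gathered}
r_i=k+1-i,\qquad M_i=n-L_{i-1},\qquad Q_i=r_i/M_i,\\
S_i=r_i(X_{L_i,n}-X_{L_{i-1},n}).
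\end{gathered}
\]
The \emph{normalized spacings} of a sequence $x_1,\ldots,x_k$ are
$r_i(x_i-x_{i-1})$, with $x_0=0$. Let $\Psi:\R^k\to\R^k$ map the
normalized spacings of a sequence to those of its increasing
rearrangement. It is the identity on $[0,\infty)^k$. Both vectors in
\eqref{eq:KV} are exchangeable, so ordering them does not change their
distance. With $S=(S_1,\ldots,S_k)$, R\'enyi's representation gives
\begin{equation}\label{eq:sort}
d_{n,k}=\dtv(\cL(\Psi(S)),\cE^{\otimes k})\le\dtv(\cL(S),\cE^{\otimes k}),
\end{equation}
with equality if $Z\ge0$.

Let $\cF_i$ be generated by $L_1,S_1,\ldots,L_i,S_i$. Given $\cF_{i-1}$,
with $M_i=m$ and $r_i=r$, the remaining indices form a uniform $r$-subset
of the last $m$ integers. If the first $j-1$ of these integers are not
chosen, the $j$th is chosen with probability $p_j=r/(m+1-j)$. The same
number $p_j$ is the weight of the corresponding $Z$ in $S_i$. Thus the
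conditional law of $S_i$ is
\begin{equation}\label{eq:mu}
\mu_{m,r}=\sum_{j=1}^{m+1-r}t_{j-1}p_jT_j,\qquad
t_j=\prod_{l=1}^j(1-p_l),\quad T_j=\prod_{l=1}^jF_{[p_l]},
\end{equation}
where $t_0=1$ and $T_0=1$. By Bernoulli's inequality
$1-p_l\le(1-1/(m+1-l))^r$, so
\begin{equation}\label{eq:t}
t_j\le\Big(\frac{m-j}m\Big)^r=\Big(\frac{p_1}{p_{j+1}}\Big)^r,
\quad 0\le j\le m-r .
\end{equation}

Furthermore, $Q_i=P(L_k=n|\cF_{i-1})$ is a martingale with mean $p=k/n$.
For $r_i\ge2$
\[
\frac{r_i-1}{r_i}Q_i^2\le\frac{r_i(r_i-1)}{M_i(M_i-1)}
=P(L_{k-1}=n-1|\cF_{i-1}),
\]
and the right-hand side has mean at most $p^2$. Hence
\begin{equation}\label{eq:Q}
E(Q_i/p-1)^2\le\frac1{r_i-1}.
\end{equation}
Relations \eqref{eq:sort}--\eqref{eq:Q} require no smoothness. The next
lemma removes the variation of the $p_j$'s in \eqref{eq:mu}.

\begin{lemma}\label{lemma:freeze}
Assume that $Z$ is nonsingular, let $1\le r\le m$ and $q=r/m$. Then
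\[
\|\mu_{m,r}-\nu_q\|\le
\begin{cases}
C(\zeta(q)+\eta(q)/r),&r\ge2,\\
C\bar\eta(q),&r=1 .
\end{cases}
\]
If $Z$ has a density and finite variance, then
$\|\mu_{m,r}-\nu_q\|=o(q)$ as $q\to0$ and $r\to\infty$.
\end{lemma}

\noindent\emph{Proof.}\
We may assume that $q=p_1\le p_0$, with $p_0$ from Lemma \ref{lemma:geom}.
Let $N$ be the largest $j$ with $p_j\le p_0$. For $1\le j\le N$ we have
$p_{j+1}/p_j-1=1/(m-j)\le1$, and so $p_N>p_0/2$. With
$\mu_j=\mu_{m+1-j,r}$,
\[
\mu_j=F_{[p_j]}\big(p_j+(1-p_j)\mu_{j+1}\big),\qquad
\nu_{p_j}=F_{[p_j]}\big(p_j+(1-p_j)\nu_{p_j}\big).
\]
Subtracting and iterating, with $\sigma_j=\nu_{p_{j+1}}-\nu_{p_j}$ we get
\begin{equation}\label{eq:telescope}
\mu_{m,r}-\nu_q=\sum_{j=1}^{N-1}t_jT_j\sigma_j
+t_{N-1}T_{N-1}(\mu_N-\nu_{p_N}).
\end{equation}

We split off a smooth factor from $T_j$. Take a bounded, compactly
supported $f\ge0$ with positive integral such that $F\ge f$ as measures.
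For $a,b\in[1/2,1]$ the densities of the convolutions $f_{[a]}f_{[b]}$ are
uniformly equicontinuous, vanish outside a fixed interval, and have the
same positive integral. So each exceeds a fixed positive constant on some
interval of fixed length. Hence there are a smooth, compactly supported
probability density $\chi$ and a $\kappa\in(0,1)$ such that
$F_{[a]}F_{[b]}\ge\kappa\Delta_y\chi$ for some $y=y(a,b)$. At least
$\min\{j,m-j\}$ of the numbers $p_1,\ldots,p_j$ lie in $[p_j/2,p_j]$.
Grouping the corresponding factors of $T_j$ in pairs, we obtain, for some
$\theta\in(0,1)$,
\[
T_j=\chi_{[p_j]}T_j'+T_j'',\qquad\|T_j'\|\le1,\quad
\|T_j''\|\le C(\theta^j+\theta^{m-j}).
\]
Apply Lemma \ref{lemma:geom} (iii) to the first part, and note that
$\theta^{m-j}\|\sigma_j\|\le C\eta(p_j)/(m-j)$. Then \eqref{eq:telescope}
yields
\begin{equation}\label{eq:three}
\|\mu_{m,r}-\nu_q\|\le C\sum_{j=1}^{N-1}\frac{t_j\eta(p_j)}{m-j}
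+C\sum_{j=1}^{N-1}t_j\theta^j\|\sigma_j\|+2t_{N-1}.
\end{equation}

By \eqref{eq:t} the last term is at most $Cq$, and at most $Cq^2$ if
$r\ge2$. For $r\ge2$, by \eqref{eq:t} and $\eta(p_j)\le\eta(q)m/(m-j)$, the
first sum is at most
\[
\frac{\eta(q)}m\sum_{j=1}^{m-1}\Big(\frac{m-j}m\Big)^{r-2}
\le\frac{\eta(q)}{r-1}.
\]
For $r=1$ it is at most $m^{-1}\sum_{l=1}^m\eta(1/l)\le\bar\eta(q)$. By
Lemma \ref{lemma:geom} (i) and (ii),
$\|\sigma_j\|\le C\zeta(p_j)+C\eta(p_j)/(m-j)$, while
$t_j\zeta(p_j)\le\zeta(q)$ by \eqref{eq:t}. So the second sum is at most
$C\zeta(q)$ plus a constant multiple of the first. This proves both bounds.

If $Z$ has a density and finite variance, then $t_j\|\sigma_j\|\le Cq$ for
all $j<N$, and $\|\sigma_j\|=o(q)$ for fixed $j$, by Lemma \ref{lemma:var}.
By dominated convergence the second sum in \eqref{eq:three} is $o(q)$.
The other two terms are $O(q/r+q^2)$.
\qed\medskip

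Let $p=k/n$. For nonsingular $Z$, $r\ge2$ and $q=r/m$,
Lemmas \ref{lemma:geom} and \ref{lemma:freeze} give
\begin{equation}\label{eq:onestep}
\|\mu_{m,r}-\nu_p\|\le
C\big(\zeta(p)+\zeta(q)+\eta(q)/r+\eta(p)|q/p-1|\big),
\end{equation}
and for $r=1$ the bound is $C(\bar\eta(p)+\bar\eta(q))$. By Jensen's
inequality and \eqref{eq:Q}
\begin{equation}\label{eq:eps}
\varepsilon_i:=E\|\mu_{M_i,r_i}-\nu_p\|\le
\begin{cases}
C(\zeta(p)+\eta(p)/\sqrt{r_i}),&i<k,\\
C\bar\eta(p),&i=k .
\end{cases}
\end{equation}
The distance of $\cL(S_1,\ldots,S_i)$ from
$\cL(S_1,\ldots,S_{i-1})\otimes\nu_p$ is at most $\varepsilon_i$. Replacing
the coordinates one at a time, starting from the last, we obtain
\begin{equation}\label{eq:chain}
\dtv(\cL(S_1,\ldots,S_N),\nu_p^{\otimes N})\le\sum_{i=1}^N\varepsilon_i,
\quad N\le k .
\end{equation}
In particular,
\begin{equation}\label{eq:reduction}
\dtv(\cL(S),\nu_p^{\otimes k})\le
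C\big(k\zeta(p)+\sqrt k\,\eta(p)+\bar\eta(p)\big),
\end{equation}
which tends to $0$ if $k\zeta(p)\to0$.

\smallskip

For product measures we use the Hellinger distance, defined for finite
nonnegative measures by
$H^2(\sigma,\sigma')=\int(\sqrt{d\sigma}-\sqrt{d\sigma'})^2$. It satisfies
$H^2(\sigma,\sigma')\le\|\sigma-\sigma'\|$. For probability measures the
\emph{affinity} $1-H^2/2=\int\sqrt{d\sigma\,d\sigma'}$ is concave in each
argument and multiplicative over product measures, and
\begin{equation}\label{eq:affinity}
H^2/2\le\dtv\le H,\qquad 1-\dtv\ge(1-H^2/2)^2/2 .
\end{equation}
For functions on $[0,\infty)$ put $\|f\|_*^2=\int_0^\infty f(x)^2e^xdx$. Let
$\sigma\ge0$ and $\sigma'\ge\cE$ be finite measures on $[0,\infty)$, with
$\sigma'$ absolutely continuous. If $\sigma=\sigma'+\kappa+f$ for a signed
measure $\kappa$ and a function $f$, then
\begin{equation}\label{eq:H}
H^2(\sigma,\sigma')\le2\|\kappa\|+2\|f\|_*^2 .
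\end{equation}
Indeed, $\sigma''=(\sigma'+f)^+$ satisfies
$\|\sigma-\sigma''\|\le\|\kappa\|$ and
$H^2(\sigma'',\sigma')\le\|f\|_*^2$.

\begin{lemma}\label{lemma:hellinger}
Assume that $Z$ is nonnegative and nonsingular, and let $p,q\in(0,1]$. Let
$\Pi_p$ be the restriction of $p^{-1}F_{[p]}$ to $[1,\infty)$.

{\rm(i)} $\nu_p=\cE+\Gamma\Pi_p+\kappa_p+f_p$, where
$\|\kappa_p\|+\|f_p\|_*^2\le C\zeta(p)$.

{\rm(ii)} $c\tau(p)-C\zeta(p)\le H^2(\nu_p,\cE)\le Ch(p)$, and
$h(p)\le C\eta(p)$.

{\rm(iii)} If $0<\varepsilon\le1/2$ and $|q/p-1|\le\varepsilon$, then
$h(q)\le C(h(p)+e^{-1/\varepsilon})$.
\end{lemma}

\noindent\emph{Proof.}\
(i) For $y\ge0$ let $\phi_y(x)=(y-x)^+\ind(x\ge0)$. Its transform is
$(e^{-sy}-1+sy)/s^2$, so $D^2\phi_y=\Delta_y\Gamma-\Gamma+y\Gamma'$. By
\eqref{eq:g}
\begin{equation}\label{eq:gR}
g_p=D^2R_p,\quad\text{where }
R_p(x)=p^{-1}E\phi_{pZ}(x)=R(x/p)\ind(x\ge0).
\end{equation}
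Here a finite measure is convolved with a function bounded by $1$.
Splitting the expectation according to whether $pZ<1$, we get
\[
g_p-\Gamma\Pi_p=D^2R_p^0+\int(y\Gamma'-\Gamma)\,\Pi_p(dy)=:f_p,
\]
where $0\le R_p^0(x)\le R_p(x)\ind(x\le1)$. Thus
$\|R_p^0\|_*^2\le e\zeta(p)$. Since $\|\Delta_yf\|_*=e^{y/2}\|f\|_*$,
Minkowski's inequality gives $\|Df\|_*\le3\|f\|_*$. Moreover,
$\|\Gamma\|_*$ and $\|\Gamma'\|_*$ are finite, and
\begin{equation}\label{eq:Pi}
\|\Pi_p\|\le\int y\,\Pi_p(dy)=E(Z\ind(pZ\ge1))\le2\eta(p).
\end{equation}
So $\|f_p\|_*^2\le C\zeta(p)$, and (i) follows from
Lemma \ref{lemma:geom} (i).

(ii) By \eqref{eq:Pi}, $\tau(p)\le2\eta(p)$, which gives the last claim.
Write $\pi_j=\pi_j(p)=\Pi_p([j,j+1))$ and $b=\Gamma\Pi_p$. As
$b(x)\ge c\pi_j$ on $[j+2,j+3)$,
\[
H^2(\cE+b,\cE)\ge c\int_0^\infty\min\{b(x),e^xb(x)^2\}dx\ge c\tau(p).
\]
By (i) and \eqref{eq:H}, $H^2(\nu_p,\cE+b)\le C\zeta(p)$, and the lower
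bound follows from the triangle inequality.

For the upper bound let $B=\{j:e^j\pi_j\le1\}$. Write $b=b_1+b_2$, where
$b_1$ comes from the restriction of $\Pi_p$ to the intervals $[j,j+1)$,
$j\in B$. Then $\|b_2\|\le\tau(p)$. Since $\Gamma(x)\le Ce^{-3x/4}$, for
$x\in[i,i+1)$
\[
e^{x/2}b_1(x)\le C\sum_{j\in B,\,j\le i}e^{j/2}\pi_je^{-(i-j)/4}.
\]
By Young's inequality for sequences,
$\|b_1\|_*^2\le C\sum_{j\in B}e^j\pi_j^2\le C\tau(p)$. Now apply (i) and
\eqref{eq:H} with $\sigma'=\cE$.

(iii) We have $\zeta(q)\le2\zeta(p)$. By \eqref{eq:Pi}, the terms of
$\tau(q)$ with $j\le3$ contribute at most $C\eta(q)^2\le C\zeta(p)$. Let
$j\ge4$ and $qz\in[j,j+1)$. If $j\le1/\varepsilon$, then
$|pz-qz|\le2\varepsilon(j+1)\le3$, so
$\pi_j(q)\le2\sum_{|i-j|\le3}\pi_i$, and these terms contribute at most
$C\tau(p)$. If $j>1/\varepsilon$, then
$pz\ge j/(1+\varepsilon)\ge\max\{1,1/\varepsilon-1\}$. These terms
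contribute at most
\[
2\sum_{i\ge\max\{1,1/\varepsilon-2\}}\pi_i\le2\tau(p)+Ce^{-1/\varepsilon},
\]
because $\pi_i\le\min\{\pi_i,e^i\pi_i^2\}+e^{-i}$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:criterion}.}\
Put $p=k/n$. We have $cp\le h(p)\le C\eta(p)$, which proves the last
statement of the theorem. For the two equivalences we argue along
subsequences. If $k\ge\lfloor n^{2/3}\rfloor$, then $kh(p)\to\infty$, and
by monotonicity it suffices to prove $d_{n,k}\to1$ for
$k=\lfloor n^{2/3}\rfloor$. So we may assume that $p\to0$, and also that
\[
k\zeta(p)\to a\in[0,\infty],\qquad k\tau(p)\to b\in[0,\infty].
\]
We have to show that $d_{n,k}\to0$ if $a+b=0$, that $d_{n,k}\to1$ if
$a+b=\infty$, and that otherwise $d_{n,k}$ stays away from $0$ and $1$.
Recall that equality holds in \eqref{eq:sort}, and note that $k\to\infty$
if $a+b>0$.

\smallskip

\emph{Step 1: the cases $a=0$, and $a<b=\infty$.}
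If $a=0$, then by \eqref{eq:reduction}
$d_{n,k}=\dtv(\nu_p^{\otimes k},\cE^{\otimes k})+o(1)$. By
Lemma \ref{lemma:hellinger} (ii) and \eqref{eq:affinity}, this tends to $0$
if $b=0$, and stays away from $0$ if $b>0$.

If $a<b=\infty$, let $N=\lceil\sqrt{k/\tau(p)}\rceil$. Then $N=o(k)$ and
$NH^2(\nu_p,\cE)\to\infty$, so
$\dtv(\nu_p^{\otimes N},\cE^{\otimes N})\to1$. Since $\zeta(p)=O(1/k)$ and
$\eta(p)=O(1/\sqrt k)$, the bound in \eqref{eq:chain} is $O(N/k)$. Thus
$d_{n,k}\to1$.

\smallskip

\emph{Step 2: if $a>0$, then $\liminf d_{n,k}\ge1-e^{-ca}$.}
Let $\omega=\omega_n\to\infty$ with $\omega=o(\sqrt k)$. Call $(m,r)$
\emph{admissible} if $r>k/2$ and $|r/(mp)-1|\le\omega/\sqrt k$. We claim
that if $\omega$ grows slowly enough, then for large $n$ there is a
function $\psi=\psi_n$ with $|\psi|\le1$ such that for all admissible pairs
\begin{equation}\label{eq:psi}
\begin{split}
&\int\psi(x)\,(\mu_{m,r}-\cE)(dx)\ge c\zeta(p),\\
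&\int\psi(x)^2\,(\mu_{m,r}+\cE)(dx)\le C\zeta(p).
\end{split}
\end{equation}
Note that $\zeta(p)/p=\int_0^{1/p}R(x)^2dx$.

First assume that $R$ is square integrable, so that $\zeta(p)\asymp p$. As
$F\ne\cE$, Laplace transforms show that the locally finite measure
$U=\sum_{j\ge1}F^j$ is not the Lebesgue measure on $[0,\infty)$. Choose a
continuous, compactly supported $\psi_0$ on $[0,\infty)$ with
$|\psi_0|\le1$ and $\int\psi_0\,dU>\int_0^\infty\psi_0(x)dx$, and put
$\psi(x)=\psi_0(x/p)$. Along any sequence of admissible pairs, for fixed
$j$, in \eqref{eq:mu} we have $t_{j-1}p_j/p\to1$, and
$(T_j)_{[1/p]}\to F^j$ weakly. For large $n$ and all $j$ we also have
$t_{j-1}p_j\le p_1\le2p$ by \eqref{eq:t}, and
$T_j([0,px])\le F^j([0,2x])$, since $p_l\ge p/2$ for $l\ge1$. By dominated
convergence
\[
p^{-1}\int\psi\,d\mu_{m,r}\to\int\psi_0\,dU,\qquad
p^{-1}\int\psi\,d\cE\to\int_0^\infty\psi_0(x)dx,
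\]
and the same holds for the squares of $\psi$ and $\psi_0$. This proves
\eqref{eq:psi}.

Next assume that $R$ is not square integrable. Then
$A:=\sqrt{\zeta(p)/p}\to\infty$ and $Ap=o(\zeta(p))$. Put
$\psi(x)=R_p(x)\ind(Ap\le x\le1/4)$, so that $0\le\psi\le R(A)\to0$, and
choose $\omega$ such that $\omega R(A)\to0$. By monotonicity
$z:=\int_0^{1/4}R_p(x)^2dx\ge\zeta(p)/4$. By \eqref{eq:gR},
$g_p\ge R_p-2\cE R_p$, and convolution with $\cE$ has norm at most $1/4$ on
$L^2[0,1/4]$. Hence
\[
\int\psi(x)g_p(x)dx\ge z-Ap-z/2\ge(1/8-o(1))\zeta(p).
\]
Since $|g_p|\le4$, also $\int\psi(x)^2(e^{-x}+|g_p(x)|)dx\le5\zeta(p)$. As
$a>0$, we have
$\eta(p)/\sqrt k\le\zeta(p)/\sqrt{k\zeta(p)}=O(\zeta(p))$. So
\eqref{eq:onestep} and Lemma \ref{lemma:geom} (i) give
$\|\mu_{m,r}-\cE-g_p\|=O(\omega\zeta(p))$ for admissible pairs. This
remainder changes the integrals in \eqref{eq:psi} by
$O(\omega R(A)\zeta(p))=o(\zeta(p))$, and the claim is proved.

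For $0<t\le1$ we have $e^{\pm t\psi(x)}\le1\pm t\psi(x)+t^2\psi(x)^2$. Thus
by \eqref{eq:psi}, for a small fixed $t$, the numbers
\[
\beta_1=\sup_{(m,r)\text{ admissible}}\int e^{-t\psi}d\mu_{m,r},\qquad
\beta_2=\int e^{t\psi}d\cE
\]
satisfy $\beta_1\beta_2\le e^{-c\zeta(p)}$. Let $N=\lfloor k/2\rfloor$, and
let $G$ be the event that $(M_i,r_i)$ is admissible for all $i\le N$. By
\eqref{eq:Q} and Doob's inequality, $P(G^c)\le2/\omega^2$. Put
$\sigma=P((S_1,\ldots,S_N)\in\cdot\,,G)$ and
$\Sigma(x)=\sum_{i\le N}\psi(x_i)$. As $M_i$ is $\cF_{i-1}$-measurable,
successive conditioning gives $\int e^{-t\Sigma}d\sigma\le\beta_1^N$, while
$\int e^{t\Sigma}d\cE^{\otimes N}=\beta_2^N$. By $\min\{x,y\}\le\sqrt{xy}$
and the Cauchy--Schwarz inequality,
\[
1-d_{n,k}\le P(G^c)+\int\sqrt{d\sigma\,d\cE^{\otimes N}}
\le o(1)+(\beta_1\beta_2)^{N/2}.
\]
This completes Step 2, including the case $a=\infty$.

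\smallskip

\emph{Step 3: if $0<a+b<\infty$, then $\limsup d_{n,k}<1$.}
Now $h(p)=O(1/k)$ and $\eta(p)=O(1/\sqrt k)$. Call $i$ \emph{good} if
$r_i>k^{1/4}$ and $|Q_i/p-1|\le1/\log k$. This event belongs to
$\cF_{i-1}$. Let $\widetilde S_i=S_i$ for good $i$, and
$\widetilde S_i=Y_i$ otherwise, with the $Y$'s independent of everything
else. As in \eqref{eq:chain}, replacing the coordinates with
$r_i\le k^{1/4}$ changes the law of $S$ by at most
$C(k^{1/4}\eta(p)+\bar\eta(p))\to0$. By \eqref{eq:Q} and Doob's inequality,
all the other indices are good with probability tending to $1$. Therefore
$\dtv(\cL(S),\cL(\widetilde S))\to0$.

For good $i$, Lemma \ref{lemma:freeze} and
Lemma \ref{lemma:hellinger} (ii), (iii) give
\[
H^2(\mu_{M_i,r_i},\cE)\le2\|\mu_{M_i,r_i}-\nu_{Q_i}\|
+2H^2(\nu_{Q_i},\cE)\le c_i,
\]
with nonrandom $c_i=O(1/k+1/(r_i\sqrt k))$. By concavity, the conditional
law of $\widetilde S_i$ given $\widetilde S_1,\ldots,\widetilde S_{i-1}$
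has affinity at least $1-c_i/2$ with $\cE$, for every $i$. Integrating out
the coordinates from the last to the first, we see that the affinity of
$\cL(\widetilde S)$ and $\cE^{\otimes k}$ is at least $\prod_i(1-c_i/2)$.
This stays away from $0$, as $\max_ic_i\to0$ and $\sum_ic_i=O(1)$. Step 3
follows from \eqref{eq:affinity}.

The three steps together cover all values of $a$ and $b$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:profile}.}\
(i) Here $p=k/n\to0$ and $kp\to\lambda$. For $i<k$, \eqref{eq:onestep}
gives $\|\mu_{M_i,r_i}-\nu_p\|\le C(p+Q_i)$. If $r_i\ge\sqrt k$ and
$|Q_i/p-1|\le k^{-1/8}$, then this norm is $o(p)$ uniformly, by
Lemmas \ref{lemma:var} and \ref{lemma:freeze}. Together with \eqref{eq:Q},
this shows that $\varepsilon_i=o(p)$ uniformly for $r_i\ge\sqrt k$. By
\eqref{eq:eps} the other $\varepsilon_i$'s add up to
$O(\sqrt k\,p+\bar\eta(p))=o(1)$. Let $\xi=(\xi_1,\ldots,\xi_k)$ have law
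$\nu_p^{\otimes k}$. By \eqref{eq:sort} and \eqref{eq:chain}
\[
d_{n,k}=\dtv(\cL(\Psi(\xi)),\cE^{\otimes k})+o(1).
\]

We show that $\Psi(\xi)$ can be replaced by
$|\xi|=(|\xi_1|,\ldots,|\xi_k|)$. Let $I=\{i:\xi_i<0\}$. By
\eqref{eq:expansion}, $P(\xi_1<0)=O(p)$, and $P(\xi_1<-\varepsilon)=o(p)$
for every $\varepsilon>0$. So the size of $I$ is tight, and
$\sum_{i\in I}|\xi_i|\to0$ in probability. With probability $1-O(p+kp^2)$,
the set $I$ contains neither $1$ nor $k$, and its elements differ by at
least $3$. On this event define $\xi'$ by
\[
\xi_i'=|\xi_i|,\qquad
\xi_{i\pm1}'=\xi_{i\pm1}-\frac{r_{i\pm1}}{r_i}|\xi_i|,\qquad i\in I,
\]
leaving the other coordinates unchanged. Off this event let $\xi'=|\xi|$.
Given $I$ and $(\xi_i)_{i\in I}$, the remaining coordinates of $\xi$ are iid
with law $\nu_p^+=\cL(\xi_1|\xi_1\ge0)$. A shift by $y$ moves this law by
at most $\|\nu_p^+-\cE\|+|y|=O(p)+|y|$ in $\dtv$. As $r_{i\pm1}/r_i\le2$,
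it follows that $\dtv(\cL(\xi'),\cL(|\xi|))\to0$. In particular, all
coordinates of $\xi'$ are nonnegative with probability tending to $1$.
Let $x_1,\ldots,x_k$ have normalized spacings $\xi$. On the above event,
exchanging $x_{i-1}$ and $x_i$ for each $i\in I$ gives a sequence with
normalized spacings $\xi'$. If these are nonnegative, then that sequence
is ordered, and $\xi'=\Psi(\xi)$. Therefore
\begin{equation}\label{eq:LR}
d_{n,k}=E\Big(1-\prod_{i=1}^k\varphi_p(Y_i)\Big)^++o(1),
\end{equation}
where $\varphi_p$ is the density of $|\xi_1|$ with respect to $\cE$.

By Lemma \ref{lemma:var}, $\rho-1$ is integrable on $(0,\infty)$, and in
$L^1(0,\infty)$
\[
\varphi_p(x)e^{-x}=e^{-x}+\rho(x/p)-1+pv(x-2)e^{-x}+o(p).
\]
The function $\widetilde\varphi_p(x)=\rho(x/p)e^{pv(x-2)}$ satisfies the
same relation. Indeed, $e^{-x+pv(x-2)}=e^{-x}(1+pv(x-2))+O(p^2)$ in $L^1$,
and by dominated convergence
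\[
\int_0^\infty|\rho(x/p)-1|\,|e^{-x+pv(x-2)}-1|\,dx=o(p).
\]
Thus $E|\varphi_p(Y_1)-\widetilde\varphi_p(Y_1)|=o(1/k)$. Changing the
factors one at a time, we may replace the product in \eqref{eq:LR} by
\[
\exp\Big\{pv\sum_{i=1}^k(Y_i-2)\Big\}\prod_{i=1}^k\rho(Y_i/p).
\]
The first factor tends to $e^{-\lambda v}$ in probability. For fixed $A$,
the point process of the $Y_i/p$'s lying in $(0,A]$ converges in total
variation to the restriction of $\Xi$ to $(0,A]$. Furthermore,
\[
E\sum_{i=1}^k|\rho(Y_i/p)-1|\,\ind(Y_i/p>A)
\le kp\int_A^\infty|\rho(x)-1|dx,
\]
and the same bound, with $\lambda$ in place of $kp$, holds for $\Xi$.
Letting $A\to\infty$, we see that $\prod_{x\in\Xi}\rho(x)$ converges almost
surely, and that it is the limit in distribution of $\prod_i\rho(Y_i/p)$.
As $(1-x)^+$ is bounded and continuous on $[0,\infty)$, part (i) follows.

\smallskip

(ii) Put $p=k/n$ and $\ell=\log k$. By assumption
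$k\Pi_p((\ell,\infty))\to\lambda$. We use Karamata's theorem, Potter's
bounds and the uniform convergence theorem for regularly varying
functions, see \cite[Chapter 1]{BGT}. We have $\ell/p=n^{1/\alpha+o(1)}$,
so $p=n^{-1/\alpha+o(1)}$ and $1/k=p^{\alpha-1+o(1)}$. Also
$R(x)=x^{1-\alpha+o(1)}$, so $\zeta(p)\le p^{\min\{1,2\alpha-2\}+o(1)}$. As
$\alpha-1<\min\{1,2\alpha-2\}$, we get $k\zeta(p)\to0$, and by
\eqref{eq:reduction}
\[
d_{n,k}=\dtv(\nu_p^{\otimes k},\cE^{\otimes k})+o(1).
\]

Let $\ell_\pm=\ell\pm\sqrt\ell$. Write $\Gamma\Pi_p=b_1+b_2+b_3$,
corresponding to the restrictions of $\Pi_p$ to $[1,\ell_-]$,
$(\ell_-,\ell_+]$ and $(\ell_+,\infty)$. Since $\ell_\pm\sim\ell$, we have
$\|b_2\|=o(1/k)$ and $\beta:=\|b_3\|\sim\lambda/k$. By Potter's bounds
$\|\Pi_p\|=O(\ell^2/k)$, so by Minkowski's inequality
\[
\|b_1\|_*^2\le e^{\ell_-}\|\Gamma\|_*^2\|\Pi_p\|^2
=O\big(\ell^4e^{-\sqrt\ell}/k\big)=o(1/k).
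\]
Consider the probability measure $\widetilde\nu=(1-\beta)\cE+b_3$. By
Lemma \ref{lemma:hellinger} (i) and \eqref{eq:H}, both
$H^2(\nu_p,\cE+b_3)$ and $H^2(\widetilde\nu,\cE+b_3)$ are $o(1/k)$. Hence
$\dtv(\nu_p^{\otimes k},\widetilde\nu^{\otimes k})\to0$. Finally, $b_3$
vanishes on $[0,\ell_+]$, and using the set $[0,\ell_+]^k$ for the lower
bound we get
\[
(1-e^{-\ell_+})^k\big(1-(1-\beta)^k\big)
\le\dtv(\widetilde\nu^{\otimes k},\cE^{\otimes k})\le1-(1-\beta)^k .
\]
Both bounds tend to $1-e^{-\lambda}$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:rate}.}\
Let $p=k/n$. By Lemma \ref{lemma:geom} (i),
$\dtv(\nu_p^{\otimes k},\cE^{\otimes k})\le Ck\eta(p)$. Combining this with
\eqref{eq:sort} and \eqref{eq:reduction} gives the first bound. If
$E(Z^2)<\infty$, then $\eta(p)\le Cp$ and $\bar\eta(p)\le Cp\log(e/p)$ by
\eqref{eq:basic}, which gives the second.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:coupling}.}\
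Let $X'_{j,n}$ be the R\'enyi statistics built from standard exponentials,
independent of the $Z$'s and of the permutation. Then
$Y_i=X'_{\delta_i,n}$, $i\le n$, are iid exponentials. Put
$e_l=E(Z\ind(|Z|>l))$, so that $e_l\to0$. As $E|Z|<\infty$, both
$\sum_lP(|Z|>l)$ and $\sum_ll^{-2}E(Z^2\ind(|Z|\le l))$ converge. Truncate
$Z_{n+1-l}$ at level $l$ in $X_{n+1-j,n}=\sum_{l=j}^nZ_{n+1-l}/l$, and
apply Kolmogorov's inequality to the truncated sums and to the $X'$'s. We
obtain, for any $a_n\to\infty$,
\begin{equation}\label{eq:kolm}
\max_{a_n\le j\le n}
\Big|X_{n+1-j,n}-X'_{n+1-j,n}+\sum_{l=j}^n\frac{e_l}l\Big|
\stackrel{\mathbb P}{\longrightarrow}0 .
\end{equation}
Assume that $k/n\to0$, fix $\varepsilon\in(0,1)$, and take
$a_n=\varepsilon n/k$. With probability at least $1-\varepsilon$ we have
$n+1-\delta_i\ge a_n$ for all $i\le k$. Moreover,
\begin{equation}\label{eq:window}
\sum_{\varepsilon n/k\le l\le n/(\varepsilon k)}|e_l|/l\to0 .
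\end{equation}
Since $\varepsilon$ is arbitrary,
$\max_{i\le k}|X_{\delta_i,n}-Y_i|\le b_{n,k}+o_{\mathbb P}(1)$, proving
sufficiency.

Now let $Z$ be nonnegative and not exponential, and assume that
\eqref{eq:coupling} holds for some coupling. Suppose that $k/n\to q>0$
along a subsequence. Ordering does not increase the maximum distance of
two vectors, so $\cL(S_{k+1-r})\to\cE$ weakly for fixed $r$, and hence also
for some $r=r(n)\to\infty$. By \eqref{eq:Q}, $Q_{k+1-r}\to q$ in
probability. By \eqref{eq:mu}, $\mu_{m,r}\to\nu_q$ weakly whenever
$r\to\infty$ and $r/m\to q$. Thus $\nu_q=\cE$, that is
\[
\frac{q\widehat F(qs)}{1-(1-q)\widehat F(qs)}=\frac1{1+s}.
\]
This forces $F=\cE$, a contradiction. So $k/n\to0$.

The probability that $\varepsilon n/k\le n+1-L_k\le n/(\varepsilon k)$ is at
least $1-\varepsilon-e^{-1/\varepsilon}-o(1)$. Hence \eqref{eq:kolm} and
\eqref{eq:window} give
\[
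X_{L_k,n}=X'_{L_k,n}-b_{n,k}+o_{\mathbb P}(1).
\]
Here $X'_{L_k,n}$ is the maximum of $k$ iid exponentials, so
$X'_{L_k,n}-\log k$ is tight. Take any subsequence along which it converges
in distribution. By \eqref{eq:coupling}, $X_{L_k,n}-\log k$ has the same
limit. No probability law is invariant under a nonzero shift, so
$b_{n,k}\to0$.
\qed

\end{document}
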